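# The Price of Deferred Aggregation in Hierarchical Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In decision-level aggregation, each of $M$ Gaussian process models proposes a candidate, and the next query is computed from the candidates alone. The known regret guarantees assume that outlier models propose points far from those of the good models. We ask what is achievable without this assumption, and determine the minimax regret up to logarithmic factors. With $b<M/2$ outliers it is $T^{1/(2-2^{1-m})}$, where the integer $m$ counts how often the candidates can be peeled by sublevel sets of the objective class. This is the rate of a bandit restricted to $m$ batches, although every model is updated in every round. For unimodal objectives on an interval, $m=\lceil M/2b\rceil$. For convex objectives in dimension $d\ge2$, the regret is $T^{2/3}$ if $M>(d+1)b$ and linear otherwise. A single outlier can stall the medoid even on a quadratic, whereas a randomized medoid attains $\sqrt T$ regret under two-sided growth with any good majority.

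## 1 Introduction

Hierarchical Bayesian optimization (BO) works with an ensemble of Gaussian processes (GPs) and must combine their opinions into one query [2]. Margraf et al. [1] propose to do so as late as possible. Each model maximizes its own acquisition function (AF), and the medoid of the maximizers is evaluated. Their regret bound depends only on the misspecification of a good majority.

However, that bound assumes that in every round the good candidates lie in a neighborhood of an oracle's candidate and the outliers lie outside it. This is a condition on the run itself, and the measurements in [1, Appendix A.3] show that it sometimes fails. It is therefore unclear how much the candidates alone can be trusted. *What is the smallest regret that any rule can guarantee if it sees only the candidates?*

Two requirements conflict. A central candidate is protected only by the good candidates around it. Those candidates are sure to improve only if they are evaluated, and any of them may belong to an outlier. We resolve this conflict exactly. Our **contributions** are as follows:

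- We define the *peeling depth* $m$ of an objective class and give a memoryless rule with regret exponent $1/(2-2^{1-m})$, without any separation assumption.
- We prove a matching lower bound for all decision-level rules, including randomized rules with memory. Every member of the hard ensembles, outliers included, runs GP-UCB on the true data.
- We compute $m$ for standard classes (Table 1). For convex objectives in dimension $d\geq 2$, every rule that always queries a candidate has linear regret.
- We show that the medoid can fail on a quadratic, and that a randomized variant recovers the rate of [1] under a growth condition on the objective alone.

**Table 1:** Peeling depth for $M$ models and $1\le b<M/2$ outliers. Depths $1,2,3,4,\dots$ give regret $T,\ T^{2/3},\ T^{4/7},\ T^{8/15},\dots$

| Objectives | All rules ($m$) | Rules that query a candidate ($m'$) |
|---|---|---|
| Lipschitz, on an infinite domain | $1$ | $1$ |
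| Convex or quasiconvex, $d\ge2$ | $2$ if $M>(d+1)b$, else $1$ | $1$ |
| Convex or unimodal, $d=1$ | $\lceil M/2b\rceil$ | $\lceil M/2b\rceil$ |
| Additive on $[0,1]^d$, with convex or unimodal terms | $1+\lceil (M-2b)/2db\rceil$ | $\lceil M/2db\rceil$ |

## 2 Hierarchical Bayesian Optimization with Outliers

We use the distinct-kernel setting of [1, Appendix A.4]. Let $(\mathcal X,\operatorname{dist})$ be a compact metric space of diameter at most $1$. The objective $f$ is continuous with minimizer $x^\star$, and its gap $\Delta(x):=f(x)-f(x^\star)$ is at most $1$. Querying $x_t$ returns $y_t=f(x_t)+\xi_t$ with independent $\xi_t\sim\mathcal N(0,1)$. The regret over $T\ge2$ rounds is $R_T=\sum_{t\le T}\Delta(x_t)$. We write $\ell:=\sqrt{\ln(MT)}$.

Member $j\in[M]$ is a zero-mean GP with continuous kernel $K_j(x,x')=\langle\psi_j(x),\psi_j(x')\rangle$, where $K_j(x,x)\le1$. All members see all data. With

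$$V_{j,t}=I+\sum_{\tau<t}\psi_j(x_\tau)\psi_j(x_\tau)^\top,\qquad \hat\theta_{j,t}=V_{j,t}^{-1}\sum_{\tau<t}\psi_j(x_\tau)y_\tau,$$

the posterior mean is $\mu_{j,t}(x)=\langle\hat\theta_{j,t},\psi_j(x)\rangle$ and the standard deviation is $\sigma_{j,t}(x)=\|\psi_j(x)\|_{V_{j,t}^{-1}}$.

Fix $B\ge1$. Member $j$ is $\varepsilon_j$-misspecified: there is $\theta_j$ with $\|\theta_j\|\le B$ and $\|f-\langle\theta_j,\psi_j\rangle\|_\infty\le\varepsilon_j$. Its candidate $z_{j,t}$ is any maximizer of the enlarged-confidence AF [3, 4]

$$\alpha_{j,t}=-\mu_{j,t}+\beta_{j,t}\,\sigma_{j,t},\qquad \beta_{j,t}=B+\nu_{j,t}+\varepsilon_j\sqrt t,\qquad \nu_{j,t}=\sqrt{2\ell^2+\ln\det V_{j,t}}.$$

An unknown set $G$ of at least $M-b$ *good* members has $\varepsilon_j\le\rho$, where $1\le b<M/2$. The others are *outliers*. Our upper bounds also allow outliers to choose their candidates arbitrarily, based on $f$ and the past. Let $\gamma$ be the largest maximum information gain of a good kernel, so that $\frac12\ln\det V_{j,T+1}\le\gamma$ for $j\in G$.

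**Definition 1** (Decision-level rule). *A decision-level rule chooses $x_t\in\mathcal X$ from the current and past candidates, its own past queries, and private randomness. It may know the objective class and $T,M,b,B,\rho$, as well as a bound on $\gamma$. It does not see the observations or the members' models. A selection rule is a decision-level rule that always queries a current candidate.*

The medoid is a selection rule. All choices are assumed measurable.

## 3 Related Work

The closest work is [1], which introduces decision-level aggregation and proves upper bounds under separation. To our knowledge, neither a lower bound nor a guarantee without separation was known.

Another line of work chooses among models or learners by checking them against the observations. Examples are prior elimination [7, 8], acquisition portfolios [9], master algorithms over bandit learners [10, 11], and bandits with malicious recommenders [12]. The danger of starving a good learner of data is identified in [10, 11]. Our aggregator faces the same danger but has no rewards to check. Guo et al. [13] estimate rewards from the actions of a single trusted learner, without controlling its queries.

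Our geometric tools come from robust statistics and Byzantine agreement. One peeling step yields a Tukey depth region [14], known as the safe area in approximate agreement [15, 16] and studied for abstract convexity in [17]. The threshold $M>(d+1)b$ for its nonemptiness is classical, as is repeated peeling of point sets [18]. The majority radius in Section 6.2 is the statistic of Nemirovsky and Yudin, as developed by Hsu and Sabato [19].

Finally, the exponents $1/(2-2^{1-m})$ are those of batched bandits [20, 21] and of bandits with limited switches [22]. We borrow the minimax grid and the pigeonhole argument over that grid from [20, 21]. Our contribution is to show that the geometry of the candidates forces these exponents when neither updates nor switches are limited.

## 4 What a Candidate Certifies

A good member may propose a poor point indefinitely if that point is never evaluated. What is limited is how often it can do so *and be followed*. Define

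$$\bar\beta:=B+\sqrt{2\ell^2+2\gamma}+\rho\sqrt T,\qquad \Gamma:=32\bar\beta^2\gamma+8\rho^2T+1 .$$

**Lemma 1** (Budget of a good member). *Under any rule, every $j\in G$ satisfies*

$$\mathbb E\sum_{t\le T}\mathbf 1\{x_t=z_{j,t}\}\,\Delta(z_{j,t})^2\le\Gamma .$$

This is the standard GP-UCB argument; see Appendix A.1. For fixed $B$, $\rho=0$ and polylogarithmic $\gamma$, the budget $\Gamma$ is polylogarithmic in $T$. The rates in the abstract and in Table 1 refer to this regime.

**Remark 1** (The benchmark). The same argument shows that maximizing the pointwise median of the AFs gives $\mathbb E R_T\le\sqrt{M\Gamma T}$ for every objective (Appendix A.1). Any exponent above $1/2$ is therefore a cost of deferring aggregation to the decision level.

## 5 The Price of Deferral

### 5.1 Peeling Depth

We describe an objective class by the shape of its sublevel sets. Let $\mathcal C$ be a family of nonempty closed subsets of $\mathcal X$ with empty intersection, such as intervals, boxes or convex sets.

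**Definition 2** (Type of a class). *Let $A\ge1$. An objective is $(\mathcal C,A)$-unimodal if for every $u\ge0$ there is $C\in\mathcal C$ with*

$$\{\Delta\le u\}\subseteq C\subseteq\{\Delta\le Au\}.$$

*A class $\mathcal F$ has type $(\mathcal C,A)$ if all its members are $(\mathcal C,A)$-unimodal and it contains the functions*

$$f_{C,h}:=h\,(\operatorname{dist}(\cdot,C)-1),\qquad C\in\mathcal C,\ 0<h\le1 .$$

**Definition 3** (Peeling). *Given candidates $z\in\mathcal X^M$, set $P_1=\mathcal X$ and $S_1=[M]$. A set $C\in\mathcal C$ is $k$-admissible if $z_j\notin C$ for at most $b$ indices $j\in S_k$. Let*

$$P_{k+1}:=\bigcap\{C: C\text{ is }k\text{-admissible}\},\qquad S_{k+1}:=\{j:z_j\in P_{k+1}\},$$

*where an intersection of no sets is $\mathcal X$. The peeling depth and the selection depth are*

$$m:=\min_z\sup\{k:P_k\neq\emptyset\},\qquad m':=\min_z\sup\{k:S_k\ne\emptyset\}.$$

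Both sequences are nested, by induction, because removing indices makes more sets admissible. If $S_k=\emptyset$, every set is $k$-admissible and $P_{k+1}=\emptyset$. For distinct points on an interval, one step removes the $b$ leftmost and the $b$ rightmost candidates.

### 5.2 The Peeling Rule

Up to the factor $A$, a point of $P_{k+1}$ is no worse than the worst good candidate in $S_k$. Evaluations at level $k$ therefore permit many more evaluations at level $k+1$.

Suppose $m<\infty$. Put $a_k:=2-2^{1-k}$ and $e_m:=1/a_m$. For a parameter $H\in[1,T]$, define $n_k:=H(T/H)^{a_k/a_m}$ for $0\le k\le m$. Since $a_k-a_{k-1}/2=1$,

$$n_0=H,\qquad n_m=T,\qquad \frac{n_k}{\sqrt{n_{k-1}}}=\sqrt H\,(T/H)^{e_m}.\tag{1}$$

In each round, the **peeling rule** proceeds as follows.

1. Peel the current candidates.
2. Draw a level $k\in[m]$ with probability $q_k\propto n_k$.
3. If $k<m$, query the candidate of a uniformly random member of $S_k$. If $k=m$, query any point of $P_m$.

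**Theorem 1** (Regret of the peeling rule). *For every $(\mathcal C,A)$-unimodal objective,*

$$\mathbb E R_T\le\Big(H+(m-1)AM\sqrt{\Gamma H}\Big)(T/H)^{e_m}.$$

*In particular, $H=\min\{M^2\Gamma,T\}$ gives $\mathbb E R_T\le mA\,(M^2\Gamma)^{1-e_m}\,T^{e_m}$. With $m'$ in place of $m$, the same bounds are attained by a selection rule.*

The proof is in Appendix A.2. It also applies with fewer levels than the depth allows. If the depth is infinite, about $\log_2\log_2T$ levels give the exponent $1/2$.

### 5.3 A Matching Lower Bound

The peeling rule does not try to identify the outliers. One might hope to do better by probing the members and watching how their candidates react. In the worst case this does not help.

**Theorem 2** (Lower bound). *Let $m<\infty$ and $B^2\le T$. There is $c=c(\mathcal X,\mathcal C,M,b)>0$ with the following property. For every decision-level rule there are an objective $f_{C,h}$ and an ensemble of GP-UCB members, with kernels of rank at most two and $\rho=0$, such that*

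$$\mathbb E R_T\ge\frac c\ell\,B^2\,(T/B^2)^{e_m}.$$

*If $m=1$, the bound improves to $cT$. For selection rules, the same holds with $m'$ in place of $m$.*

The proof, in Appendix A.3, has two steps. We first construct members whose candidates remain fixed until they have been evaluated a prescribed number of times. We then find the first layer that the rule trusts too much, and place the outliers in it.

**Corollary 1** (Minimax regret). *Let $\mathcal F$ have type $(\mathcal C,A)$ with $m<\infty$, and let $B^2\le T$. Let $R_T^*$ be the minimax expected regret of decision-level rules over $f\in\mathcal F$ and over ensembles with $\rho=0$ and $\gamma\le\ln(1+T)$. Then*

$$\frac c\ell\ \le\ \frac{R^*_T}{B^2\,(T/B^2)^{1/(2-2^{1-m})}}\ \le\ 17\,mAM\ell^2 .$$

*The same holds for selection rules with $m'$ in place of $m$.*

The rate is thus sharp in both $T$ and $B$, up to logarithms. Allowing a larger polylogarithmic $\gamma$, as for squared exponential kernels, changes only the logarithms.

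## 6 Examples

### 6.1 Standard Objective Classes

**Proposition 1** (Depths). *The classes in Table 1 have the stated depths. The families $\mathcal C$ are the nonempty closed sets, the closed convex subsets of a convex body, the closed intervals, and the closed boxes. We have $A=d$ for additive objectives and $A=1$ otherwise.*

The proof is in Appendix A.4. Consider the ensemble size $M=16$ used in [1]. On an interval, two outliers give regret $T^{8/15}$, three give $T^{4/7}$, and four to seven give $T^{2/3}$. For convex objectives, one outlier gives $T^{2/3}$ in dimensions $2$ to $14$, and linear regret from dimension $15$ on.

**Remark 2** (Membership). The analysis in [1] relies on the query being one of the candidates. Without separation, this property can be harmful. For convex objectives in the plane and $M>3b$, every selection rule has linear regret. Mixing a centerpoint with occasional random candidates achieves $T^{2/3}$.

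**Remark 3** (When deferral is free). On an interval, $c$ is at least an inverse polynomial in $M$ (Appendix A.4). Moreover, $e_m-\frac12=1/(2^{m+1}-2)$. For fixed $B$ and polylogarithmic $M$, regret $\sqrt T\operatorname{polylog}T$ is therefore attainable if and only if $2^{M/2b}=\Omega(\ln T/\ln\ln T)$. The critical outlier fraction is asymptotic to $1/(2\log_2\ln T)$.

### 6.2 Repairing the Medoid

The hard objectives in Theorem 2 may have flat minima. A sharp minimum does not by itself rescue the medoid.

**Proposition 2** (Fixed deterministic rules stall). *Let $x_t=\Phi(z_{1,t},\dots,z_{M,t})$ for a fixed map $\Phi:[0,1]^M\to[0,1]$, such as the medoid. There are a strictly convex quadratic with an interior minimizer and an ensemble with $\rho=0$ and at most one outlier such that $\mathbb E R_T\ge T/(6400\,\ell)$.*

This is consistent with [1], whose assumptions exclude such runs. Randomization removes the problem. Let $r_j$ be the smallest radius of a closed ball around $z_j$ that contains more than $M/2$ candidates, counted with multiplicity. The **randomized medoid** with exponent $p>0$ queries $z_j$ with probability proportional to $r_j^{-p}$. If some $r_j=0$, it queries that candidate.

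**Theorem 3** (Regret of the randomized medoid). *Suppose that for some $c_0>0$ and $\kappa\ge1$,*

$$c_0\operatorname{dist}(x,x^\star)^p\le\Delta(x)\le\kappa c_0\operatorname{dist}(x,x^\star)^p\qquad\text{for all }x\in\mathcal X.$$

*Then*

$$\mathbb E R_T\le\Big(1+\frac{4^p\kappa\,b}{\lceil M/2\rceil-b}\Big)\sqrt{|G|\,\Gamma\,T}.$$

The proof is in Appendix A.5. The rule needs only $p$. The condition holds with $p=2$ for every $C^2$ objective on a compact Euclidean domain whose global minimizer is unique, interior and nondegenerate. No convexity is required.

For $\gamma\ge1$, the factor $\sqrt{|G|\Gamma T}$ has the order of the bound in [1, Theorem 3] at confidence $1-1/T$, including the misspecification term. Here it is obtained in expectation, without separation and without assuming that the good AFs are close to an oracle.

## 7 Conclusion and Future Work

We determined the price of aggregating candidates alone. It equals the price of restricting a bandit to $m$ batches, where $m$ is the peeling depth of the objective class. Under two-sided growth the price disappears, provided that the medoid is suitably randomized.

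Several questions remain. First, we have not determined the optimal polynomial dependence on $M$, or the optimal dependence on $\rho>0$. Second, the peeling rule uses $b$, and the cost of not knowing it is open. Third, members could rank one another's candidates, which would give a level of aggregation between the acquisition and the decision.

**Limitations.** The lower bounds use nonstationary kernels that depend on the objective and are hidden from the rule. Ensembles restricted to a known stationary family may admit better rates. As in the analysis of [1], kernels are fixed across rounds. We report no experiments.

## References

[1] V. Margraf, J. Hanselle, J. Rodemann, M. Wever, S. Vollmer, and E. Hüllermeier. Deferred aggregation in hierarchical Bayesian optimization. *NeurIPS*, 2026.

[2] J. Snoek, H. Larochelle, and R. Adams. Practical Bayesian optimization of machine learning algorithms. *NeurIPS*, 2012.

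[3] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

[4] I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. *NeurIPS*, 2021.

[5] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[6] Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

[7] J. Ziomek, M. Adachi, and M. Osborne. Time-varying Gaussian process bandits with unknown prior. *AISTATS*, 2025.

[8] V. Margraf, J. Hanselle, V. Bengs, S. Lebedeva, E. Hüllermeier, and M. Wever. Bayesian optimization of CVaR with unknown hyperparameters. arXiv:2610.18306, 2026.

[9] M. Hoffman, E. Brochu, and N. de Freitas. Portfolio allocation for Bayesian optimization. *UAI*, 2011.

[10] A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

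[11] A. Singla, H. Hassani, and A. Krause. Learning to use learners' advice. arXiv:1702.04825, 2017.

[12] D. Vial, S. Shakkottai, and R. Srikant. Robust multi-agent multi-armed bandits. arXiv:2007.03812, 2020.

[13] W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar, and A. Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. *AISTATS*, 2022.

[14] J. Tukey. Mathematics and the picturing of data. *Proceedings of the International Congress of Mathematicians*, 1975.

[15] D. Dolev, N. Lynch, S. Pinter, E. Stark, and W. Weihl. Reaching approximate agreement in the presence of faults. *Journal of the ACM*, 1986.

[16] H. Mendes, M. Herlihy, N. Vaidya, and V. Garg. Multidimensional agreement in Byzantine systems. *Distributed Computing*, 2015.

[17] T. Nowak and J. Rybicki. Byzantine approximate agreement on graphs. *DISC*, 2019.

[18] V. Barnett. The ordering of multivariate data. *Journal of the Royal Statistical Society A*, 1976.

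[19] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[20] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

[21] Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

[22] D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825, 2019.

## A Proofs

### A.1 Confidence Bounds and the Budget

We use the self-normalized bound of [5, Theorem 1], extended to separable Hilbert spaces in [6]. It states that for each $j$, with probability at least $1-1/(MT)$,

$$\Big\|\sum_{\tau<t}\psi_j(x_\tau)\xi_\tau\Big\|_{V_{j,t}^{-1}}\le\nu_{j,t}\qquad\text{for all }t.\tag{2}$$

Let $\mathcal E$ be the event that (2) holds for all $j$. Then $\Pr(\mathcal E)\ge1-1/T\ge\frac12$. This remains true conditionally on the rule's private randomness.

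Write $\zeta_\tau=f(x_\tau)-\langle\theta_j,\psi_j(x_\tau)\rangle$. Then

$$V_{j,t}(\hat\theta_{j,t}-\theta_j)=\sum_{\tau<t}\psi_j(x_\tau)(\xi_\tau+\zeta_\tau)-\theta_j .$$

We have $\|\sum_{\tau<t}\psi_j(x_\tau)\zeta_\tau\|_{V_{j,t}^{-1}}\le\|\zeta\|_2\le\varepsilon_j\sqrt t$. Hence on $\mathcal E$,

$$\|\hat\theta_{j,t}-\theta_j\|_{V_{j,t}}\le\|\theta_j\|+\nu_{j,t}+\varepsilon_j\sqrt t\le\beta_{j,t}.\tag{3}$$

For $j\in G$ and all $x$, this gives

$$-f(x)-\rho\le\alpha_{j,t}(x)\le-f(x)+2\bar\beta\sigma_{j,t}(x)+\rho.\tag{4}$$

*Proof of Lemma 1.* Work on $\mathcal E$. If $x_t=z_{j,t}$, then $\alpha_{j,t}(x_t)\ge\alpha_{j,t}(x^\star)\ge-f(x^\star)-\rho$. By (4),

$$\Delta(x_t)^2\le8\bar\beta^2\sigma_{j,t}(x_t)^2+8\rho^2.\tag{5}$$

Since $u\le2\ln(1+u)$ on $[0,1]$, we have $\sum_t\sigma_{j,t}(x_t)^2\le2\ln\det V_{j,T+1}\le4\gamma$. Summing (5) gives at most $\Gamma-1$. The complement of $\mathcal E$ contributes at most $1$ to the expectation. ∎

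*Proof of Remark 1.* Let $x_t$ maximize the $(\lfloor M/2\rfloor+1)$-th largest AF value. On $\mathcal E$, this value is at least $-f(x^\star)-\rho$ at $x^\star$, and hence also at $x_t$. More than $b$ members therefore have $\alpha_{j,t}(x_t)\ge-f(x^\star)-\rho$, so (5) holds for some $j\in G$. Thus $\mathbb E\sum_t\Delta(x_t)^2\le M\Gamma$, and Cauchy–Schwarz completes the proof. ∎

### A.2 The Peeling Rule

*Proof of Theorem 1.* The rule is well defined, because $P_m\ne\emptyset$ implies $S_k\neq\emptyset$ for all $k<m$. Write $S_{k,t}$ and $P_{k,t}$ for the sets of round $t$. For $k<m$, let

$$D_{k,t}:=\max\{\Delta(z_{j,t}):j\in G\cap S_{k,t}\},$$

with $\max\emptyset=0$.

*Step 1: Each level protects the next.* Choose $C\in\mathcal C$ with $\{\Delta\le D_{k,t}\}\subseteq C\subseteq\{\Delta\le AD_{k,t}\}$. This set contains every good candidate in $S_{k,t}$, so it is $k$-admissible. Therefore

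$$\Delta(x)\le AD_{k,t}\qquad\text{for all }x\in P_{k+1,t}.\tag{6}$$

*Step 2: Sampling a level improves it.* Given the past and the current candidates, each $z_{j,t}$ with $j\in S_{k,t}$ is queried with probability at least $q_k/M$. Bounding the maximum by a sum and applying Lemma 1,

$$\frac{q_k}{M}\,\mathbb E\sum_tD_{k,t}^2\le\sum_{j\in G}\mathbb E\sum_t\mathbf 1\{x_t=z_{j,t}\}\Delta(z_{j,t})^2\le M\Gamma .$$

By Cauchy–Schwarz, $\mathbb E\sum_tD_{k,t}\le M\sqrt{\Gamma T/q_k}$.

*Step 3: Summation.* Let $N=\sum_{k=1}^mn_k\ge T$, so that $q_k=n_k/N$. Level $1$ contributes at most $q_1T\le n_1=H(T/H)^{e_m}$ to the expected regret. A query at level $k+1$ lies in $P_{k+1,t}$, and the level is drawn independently of $D_{k,t}$. By (6), Step 2 and (1), level $k+1$ contributes at most

$$q_{k+1}AM\sqrt{\Gamma T/q_k}=AM\sqrt\Gamma\,\frac{n_{k+1}}{\sqrt{n_k}}\sqrt{\frac TN}\le AM\sqrt{\Gamma H}\,(T/H)^{e_m}.$$

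Summing over the levels proves the first bound. The second follows by substitution if $M^2\Gamma\le T$, and from $R_T\le T$ otherwise. For a selection rule, use $m'$ levels and query a candidate from $S_{m'}$ at the last level. ∎

### A.3 Lower Bounds

For $z\in\mathcal X$ and $0<\eta\le1$, define the tent function

$$\phi_z(x):=\max\{0,\,1-\operatorname{dist}(x,z)/\eta\}.$$

**Lemma 2** (Frozen candidates). *Let $f\le0$. The following statements hold on $\mathcal E$.*

*(a) Suppose a member has a scalar feature $\psi:\mathcal X\to[-1,0]$. In every round, the maximizers of its AF are exactly the minimizers of $\psi$.*

*(b) Let $n\ge B^2$ and $h\le B/(100\,\ell\sqrt n)$. Suppose $f$ is $h$-Lipschitz with values in $[-h,0]$. Then the feature $\psi=(2f/B,\ \phi_z/\sqrt2)$ defines a member with $\varepsilon_j=0$. Its AF has the unique maximizer $z$ whenever at most $n$ earlier queries lie in the open $\eta$-ball around $z$.*

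*Proof.* We drop the indices $j$ and $t$.

(a) Here $\alpha(x)=|\psi(x)|\,(\hat\theta+\beta/\sqrt V)$. Since $\psi f\ge0$, inequality (2) gives

$$\hat\theta\ge V^{-1}\sum_{\tau<t}\psi(x_\tau)\xi_\tau\ge-\nu/\sqrt V .$$

As $\beta>\nu$, the AF is a positive multiple of $|\psi|$.

(b) We have $h\le1/100$, so $\|\psi\|\le1$. Also $f=\langle\theta^*,\psi\rangle$ for $\theta^*=(B/2,0)$. The feature is two-dimensional, so $\ln\det V\le2\ln(1+T)\le2\ell^2$. Hence $\beta\le B+2\ell\le3\ell B$. Write

$$\alpha(x)=\max_{\theta\in\Theta}-\langle\theta,\psi(x)\rangle,\qquad\Theta=\{\theta:\|\theta-\hat\theta\|_V\le\beta\}.$$

By (3), $\|\hat\theta-\theta^*\|_V\le\beta-B/2$. Therefore $\Theta$ contains $\big(B/2,\,-B/(2\sqrt{V_{22}})\big)$. The assumption on the queries gives $V_{22}\le1+n/2\le3n/2$. Consequently,

$$\alpha(z)\ge-f(z)+\frac B{\sqrt{8V_{22}}}\ge\frac B{\sqrt{12n}}>2\Lambda,\qquad\text{where }\Lambda:=\frac{0.13\,B}{\sqrt n}.$$

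Let $\tilde x$ maximize $\alpha$, and let $\theta\in\Theta$ attain $\alpha(\tilde x)$. Then $\tilde x$ also maximizes

$$-\langle\theta,\psi\rangle=g+u\,\phi_z,\qquad g:=-2\theta_1f/B,\quad u:=-\theta_2/\sqrt2 .$$

Since $V\succeq I$, we have $|\theta_1|\le B/2+2\beta\le6.5\,\ell B$. Both the supremum norm and the Lipschitz constant of $g$ are thus at most $13\ell h\le\Lambda$. It follows that $u\phi_z(\tilde x)\ge\alpha(z)-\Lambda>\Lambda$, and so $u>\Lambda$.

Finally, $1-\phi_z(x)\ge\operatorname{dist}(x,z)$, because $\eta$ and the diameter are at most $1$. For every $x\ne z$,

$$(g+u\phi_z)(z)-(g+u\phi_z)(x)\ge(u-\Lambda)\operatorname{dist}(x,z)>0 .$$

Hence $\tilde x=z$. ∎

*Proof of Theorem 2.* Fix a configuration $z\in\mathcal X^M$ with $P_{m+1}=\emptyset$. All peeling sets below refer to $z$. Use the grid (1) with $H=B^2$.

*Step 1: Geometry.* Set $U_m=\mathcal X$. For $0\le k<m$, let $U_k$ be the union of the open $\eta$-balls around the points $z_j$ with $j\notin S_{k+1}$. In particular, $U_0=\emptyset$. We claim that for small $\eta\in(0,1]$ there are finite families $\mathcal C_k$ of $k$-admissible sets with

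$$\max_{C\in\mathcal C_k}\operatorname{dist}(x,C)\ge\eta\qquad\text{for all }x\in U_k,\ 1\le k\le m.\tag{7}$$

For $k<m$, each $z_j$ with $j\notin S_{k+1}$ lies outside some closed $k$-admissible set. Collect one such set for each $j$, and take $2\eta$ below the corresponding distances.

For $k=m$, the admissible sets have empty intersection. By compactness, so does a finite subfamily $\mathcal C_m$. The left side of (7) is then continuous and positive on $\mathcal X$, so it has a positive minimum.

Let $L=\max_k|\mathcal C_k|$. Both $\eta$ and $L$ depend only on $\mathcal X,\mathcal C,M,b$.

*Step 2: A reference run.* Let $\omega$ be the rule's private randomness. Let $\bar x_1,\dots,\bar x_T$ be its queries when it is shown $z$ in every round. These depend only on $\omega$. Put $N_k=|\{t:\bar x_t\in U_k\}|$, and let $k^*$ be the first $k\geq 1$ with $N_k\ge n_k$. It exists because $N_m=T=n_m$.

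Fix $k$ with $\Pr(k^*=k)\ge1/m$. On this event,

$$N_{k-1}<n_{k-1}\qquad\text{and}\qquad N_k\ge n_k .$$

By (7) and averaging over $\mathcal C_k$, some $C\in\mathcal C_k$ satisfies

$$\mathbb E\Big[\mathbf 1\{k^*=k\}\sum_t\operatorname{dist}(\bar x_t,C)\Big]\ge\frac{\eta\,n_k}{mL}.\tag{8}$$

*Step 3: The instance.* Let $h=B/(100\,\ell\sqrt{n_{k-1}})$ and $f=f_{C,h}$, so that $\Delta=h\operatorname{dist}(\cdot,C)$. Assign features as follows.

- If $j\notin S_k$, take $\psi_j=(2f/B,\ \phi_{z_j}/\sqrt2)$. Then $\varepsilon_j=0$.
- If $j\in S_k$ and $z_j\in C$, take $\psi_j=f$ and break ties in favor of $z_j$. Then $\varepsilon_j=0$, with $\theta_j=1$.
- If $j\in S_k$ and $z_j\notin C$, take $\psi_j=-\phi_{z_j}$ and $\varepsilon_j=h$, with $\theta_j=0$.

The members of the third kind are the outliers. There are at most $b$ of them, because $C$ is $k$-admissible.

*Step 4: Coupling.* We show by induction that on $\mathcal E\cap\{k^*=k\}$ the candidates equal $z$ in every round. Suppose this holds before round $t$, so that $x_\tau=\bar x_\tau$ for $\tau<t$. Each member $j\in S_k$ proposes $z_j$ by Lemma 2(a). For $j\notin S_k$, the $\eta$-ball around $z_j$ lies in $U_{k-1}$ and has received fewer than $n_{k-1}$ queries. This member proposes $z_j$ by Lemma 2(b). Hence $x_t=\bar x_t$.

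Since $\Pr(\mathcal E\mid\omega)\ge\frac12$, equations (8) and (1) give

$$\mathbb E R_T\ge\frac{h\,\eta\,n_k}{2mL}=\frac{\eta}{200\,mL\,\ell}\,B^2(T/B^2)^{e_m}.$$

If $m=1$, there are no members of the first kind. We may then take $h=1$ and obtain $\eta T/(2L)$.

For selection rules, choose $z$ with $S_{m'+1}=\emptyset$ and use $m'$ levels. Define $U_{m'}$ and $\mathcal C_{m'}$ in the same way as for the lower levels. Then $U_{m'}$ contains all candidates, so $N_{m'}=T$, and the rest of the proof is unchanged. ∎

**Remark 4** (Ties). Only the members of the second kind use tie-breaking. Replace their feature by $f-\varepsilon\phi_{z_j}$, with any $0<\varepsilon\le\frac12$, and take $h=\frac12$ in the case $m=1$. By Lemma 2(a), all maximizers in the coupled run are then unique. The bound therefore holds under every tie-breaking convention as soon as $\rho>0$.

*Proof of Corollary 1.* Kernels of rank at most two have $\gamma\le\ln(1+T)$, so Theorem 2 gives the lower bound. For the upper bound, $\rho=0$ and $\gamma\le\ell^2$ imply $\bar\beta\le3\ell B$. Hence $\Gamma\le289\,\ell^4B^2$. Apply Theorem 1 with $H=B^2$. ∎

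*Proof of Proposition 2.* Take distinct $z_1,\dots,z_M$ and let $y=\Phi(z)$. Choose $x^\star\in\{\frac14,\frac34\}$ with $|y-x^\star|\ge\frac14$. Set

$$f(x)=h\big(\tfrac12(x-x^\star)^2-1\big),\qquad h=\frac1{100\,\ell}.$$

Let $\eta=\min\{|z_j-y|:z_j\ne y\}$. Give each member with $z_j\ne y$ the feature of Lemma 2(b), with $n=B^2$. At most one member has $z_j=y$. Give it the feature $-\phi_{z_j}$ and $\varepsilon_j=h$.

Queries at $y$ never enter the open ball of a good member. By Lemma 2 and induction, on $\mathcal E$ the candidates are always $z$ and the query is always $y$. Since $\Delta(y)\ge h/32$, we obtain $\mathbb E R_T\ge Th/64$. ∎

### A.4 Peeling Depths

*Proof of Proposition 1.* We treat the classes in turn.

*Lipschitz objectives.* Sublevel sets are closed and each $f_{C,h}$ is $1$-Lipschitz, so the class has the stated type. For distinct candidates, the sets $\{z_i:i\ne j\}$ are $1$-admissible and have empty intersection. Hence $m=m'=1$.

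*Convex or quasiconvex objectives, $d\ge2$.* Sublevel sets are convex, and the distance to a convex set is a convex function. This gives the type.

Place the candidates at the vertices of a convex $M$-gon. The hull of $\{z_i:i\ne j\}$ is $1$-admissible and misses $z_j$. Thus $S_2=\emptyset$, so $m'=1$ and $m\le2$.

If $M>(d+1)b$, then in every configuration any $d+1$ of the $1$-admissible sets share a candidate. Helly's theorem states that compact convex sets in $\mathbb R^d$ have a common point if every $d+1$ of them do. Hence $P_2\ne\emptyset$ and $m=2$.

If $M\le(d+1)b$, distribute the candidates over the vertices of a $d$-simplex, with at most $b$ at each. The facets are $1$-admissible and have no common point, so $m=1$.

*Additive objectives, including $d=1$.* Use the metric $\|\cdot\|_1/d$. The distance to a box is then a sum of convex univariate functions. If $f(x)=\sum_if_i(x_i)$ and each $f_i$ has intervals as sublevel sets, the box $\prod_i\{f_i-\min f_i\le u\}$ lies between $\{\Delta\le u\}$ and $\{\Delta\le du\}$. This gives the type, with $A=d$. Put

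$$J=\Big\lceil\frac{M-2b}{2db}\Big\rceil,\qquad J'=\Big\lceil\frac M{2db}\Big\rceil .$$

Suppose $|S_k|>2b$. Let $Q$ be the box whose $i$-th side runs from the $(b+1)$-th smallest to the $(b+1)$-th largest $i$-th coordinate among the candidates in $S_k$. It is nonempty, lies in every $k$-admissible box, and misses at most $2db$ of these candidates. Therefore $P_{k+1}\ne\emptyset$ and $|S_{k+1}|\ge|S_k|-2db$. The last inequality is trivial if $|S_k|\le2b$.

It follows that $|S_k|\ge M-2db(k-1)$ for all $k$. Hence $|S_J|>2b$ and $|S_{J'}|>0$, which gives $m\ge J+1$ and $m'\ge J'$.

For the converse, let a *shell* consist of the $2d$ points at a given distance from the center of the cube along the coordinate axes. Each point carries at most $b$ candidates. Given shells of distinct radii, each point of the outermost remaining shell can be cut off by a box containing all other remaining points. Every peeling step thus removes at least that shell.

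All $M$ candidates fit on $J'$ shells, and then $S_{J'+1}=\emptyset$. They also fit on $J$ shells together with two points of a further, innermost shell. In that configuration, $S_{J+1}$ is supported on those two points. Both singletons are $(J+1)$-admissible, so $P_{J+2}=\emptyset$. Hence $m=J+1$ and $m'=J'$. ∎

*Constants for Remark 3.* On $[0,1]$, take $z_j=j/(M+1)$. Then (7) holds with $\eta=1/(2M+2)$ and

$$\mathcal C_k=\{[z_{kb+1},1],\,[0,z_{M-kb}]\}\quad(k<m),\qquad \mathcal C_m=\{[0,z_{\lfloor M/2\rfloor}],\,[z_{\lfloor M/2\rfloor+1},1]\}.$$

Thus $L=2$, and Theorem 2 holds with $c=1/(800\,m(M+1))$.

### A.5 The Randomized Medoid

*Proof of Theorem 3.* Let $v=\lceil M/2\rceil-b\ge1$. Let $I_t$ indicate that $x_t$ is the candidate of a good member. We show that

$$\mathbb E_t\,\Delta(x_t)\le\Big(1+\frac{4^p\kappa b}{v}\Big)\,\mathbb E_t\big[I_t\Delta(x_t)\big],\tag{9}$$

where $\mathbb E_t$ conditions on the past and the current candidates.

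If some $r_j=0$, a majority proposes $x_t$. Then $I_t=1$ and (9) holds. Otherwise, write

$$Z=\sum_jr_j^{-p},\qquad w_j=r_j^{-p}/Z,\qquad\delta_j=\operatorname{dist}(z_j,x^\star).$$

Let $W$ be the $v$-th largest of the ratios $\delta_i/r_i$ over $i\in G$. The lower growth bound gives

$$\sum_{i\in G}w_i\Delta(z_i)\ge v\,c_0W^p/Z.\tag{10}$$

*Step 1: $W\ge\frac12$.* Sort $G$ by increasing $\delta_i$. Consider a member $i$ in position $\lfloor M/2\rfloor+1$ or later. More than $M/2$ candidates lie within $\delta_i$ of $x^\star$, so $r_i\le2\delta_i$. There are at least $M-b-\lfloor M/2\rfloor=v$ such members.

*Step 2: $\delta_j\le4Wr_j$ for every $j$.* The ball of radius $r_j$ around $z_j$ contains at least $\lfloor M/2\rfloor+1-b\ge v$ good candidates. One of them, $z_i$, satisfies $\delta_i\le Wr_i$. The ball of radius $2r_j$ around $z_i$ contains the former ball, so $r_i\le2r_j$. By Step 1,

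$$\delta_j\le r_j+\delta_i\le(1+2W)\,r_j\le4Wr_j .$$

*Step 3: Conclusion.* By Step 2 and the upper growth bound, each outlier satisfies $w_j\Delta(z_j)\le\kappa c_0(4W)^p/Z$. Summing over at most $b$ outliers and comparing with (10) proves (9).

Lemma 1 gives $\mathbb E\sum_tI_t\Delta(x_t)^2\le|G|\Gamma$. By Cauchy–Schwarz, $\mathbb E\sum_tI_t\Delta(x_t)\le\sqrt{|G|\Gamma T}$. Summing (9) over $t$ proves the theorem. ∎
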